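# Minimax-Optimal Self-Play for Feature-Based Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a zero-sum turn-based stochastic game whose transition model is linear in $K$ known features, with at most $A$ actions per state and expected total reward at most $1$. We give a polynomial-time self-play algorithm that uses no simulator. Its duality-gap regret over $T$ episodes is $\tilde O(\sqrt{KT\min\{K,\log A\}})$, plus a term polynomial in $K$, the horizon and logarithms. The leading term depends only logarithmically on the horizon and on the conditioning of the features, and it matches a lower bound. For discounted games and small $\epsilon$, we find an $\epsilon$-equilibrium from $\tilde O(K\min\{K,\log A\}/((1-\gamma)^3\epsilon^2))$ transitions of ordinary play, which even a simulator cannot improve. In the standard episodic model with $d$ features per step, the regret $\tilde O(d\sqrt{H^3T})$ of earlier algorithms becomes $\tilde O(\sqrt{dH^3T\log A})$.

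## 1 Introduction

A two-player turn-based stochastic game (2-TBSG) is a Markov decision process (MDP) whose states are split between a maximizer and a minimizer. Jia, Yang and Wang [1] asked how many samples are needed to approximate its equilibrium when the transition model is linear in $K$ features. They proved the bound $\tilde O(KL^2/((1-\gamma)^4\epsilon^2))$, where $\gamma$ is the discount factor and $L$ measures the conditioning of the features. The lower bound of [2] is of order $K/((1-\gamma)^3\epsilon^2)$.

Two things separate this from a complete answer:

- The algorithm needs a simulator that can be started from well-conditioned state-action pairs. A learner usually sees only the games it plays, and pays for its mistakes in them.
- Later bounds with the optimal horizon dependence for general features require $K^2$ samples in place of $K$, with a simulator [6] or without one [9, 10, 12].

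The known $K^2$ lower bounds use exponentially many actions, while a linear bandit with $A$ actions needs only about $K\log A/\epsilon^2$ samples. So is a feature-based game, learned by self-play alone, any harder than a linear bandit with the same $K$ and $A$?

We show that it is not, up to logarithms and an additive polynomial. The table lists leading terms for rewards in $[0,1]$ per step.

| Setting | Earlier bound | This paper |
|---|---|---|
| Discounted, transitions | $\frac{KL^2}{(1-\gamma)^4\epsilon^2}$ [1], $\frac{K^2}{(1-\gamma)^3\epsilon^2}$ for MDPs [6], both with a simulator | $\frac{K\min\{K,\log A\}}{(1-\gamma)^3\epsilon^2}$, no simulator |
| Episodic, episodes | $d^2H^3/\epsilon^2$ [12] | $d\min\{d,\log A\}H^3/\epsilon^2$ |
| Episodic, regret | $d\sqrt{H^3T}$ [9, 10, 12] | $\sqrt{d\min\{d,\log A\}H^3T}$ |

The proof has three main parts.

1. Only one regression per phase has to be sharp. All other expectations come from an oracle whose error shrinks with the size of the function being averaged. We build this oracle from trajectories, with no reachability assumption.
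2. Adding up the two players' estimated mistakes overprices exploration by a factor of the horizon. We price it by an optimal stopping problem in which opposite mistakes cancel, and prove that this price is stable under estimation error.
3. The price is not additive over time. We optimize against it by a dynamic program that carries two multipliers.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the basic algorithm and its sample complexity. Sections 5 and 6 present the low-regret algorithm, its guarantee and the lower bound.

## 2 Related Works

With a simulator, tabular 2-TBSGs are solved at the optimal rate in [3, 4]. For MDPs with features, the rate $K/((1-\gamma)^3\epsilon^2)$ is attained under an anchor-state assumption in [2, 5]. Without anchors, [6] attains $K^2/((1-\gamma)^3\epsilon^2)$, which matches a lower bound for large action sets [7].

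Online learning of linear MDPs was analyzed in [8], and the regret $\tilde O(d\sqrt{H^3T})$ was reached in [9, 10]. For zero-sum games, [11] proved $\tilde O(d^{3/2}H^2\sqrt T)$. The closest work is that of Li, Di, Zhao and Gu [12], who prove $\tilde O(d\sqrt{H^3T}+d^6H^5)$. They allow simultaneous moves and adaptively chosen initial states, and they play Markov policies. Our regret theorem is for turn-based games with i.i.d. initial states, and its strategies have memory. For adaptively chosen contexts, a $\sqrt d$ rate fails already in linear bandits [13]. Horizon-free bounds with a higher power of the dimension appear in [14], and the related question for kernels is studied in [15, 16]. We know of no earlier regret bound for finite action sets that is optimal in both dimension and horizon, even for MDPs.

We borrow several tools:

- Nonadaptive regression removes a factor $\sqrt d$ in finite-armed linear bandits [17].
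- Designs that trade information against estimated regret appear in [18], and online experiment design for linear MDPs in [19].
- Reference value functions and total variance bounds come from [20, 21], and variance-weighted regression from [22, 6].
- Monotone approximation from two sides comes from [1].
- The weights in our oracle are modeled on $\ell_1$ Lewis weights [23].
- Multipliers serve as state variables in recursive contract theory [24].

## 3 Preliminaries

**Basics of 2-TBSG.** The state set $\mathcal S=\mathcal S_1\cup\mathcal S_2$ is countable. Player 1 moves on $\mathcal S_1$ and maximizes. Player 2 moves on $\mathcal S_2$ and minimizes. Each state has at most $A\ge2$ actions. A pair $x=(s,a)$ gives a known reward $r(x)\ge0$, and the next state is drawn from an unknown sub-probability $P(\cdot|x)$. With the missing probability the episode ends, and all functions are zero afterwards. Each episode starts from an unknown distribution $\rho$.

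**Assumption 1.** From every pair and under every way of playing, the expected number of steps is at most $H$ and the expected total reward is at most $1$.

For a bounded function $Q$ of pairs, let $V_Q(s)$ be $\max_aQ(s,a)$ on $\mathcal S_1$ and $\min_aQ(s,a)$ on $\mathcal S_2$. Actions attaining it are *greedy*. The advantage and the Bellman residual of $Q$ are
$$D_Q=Q-V_Q,\qquad e_Q=Q-r-PV_Q .$$
The equilibrium function $Q^*$ is the unique bounded solution of $e_Q=0$. We write $V^*$ and $D^*$ for its value and advantage.

In each episode the learner chooses strategies $(\mu,\nu)$ for the two players and observes their play. Strategies may depend on the history and on public coins, which are revealed as they are tossed. With values averaged over $\rho$, define
$$\mathrm{gap}(\mu,\nu)=\sup_{\mu'}V^{\mu',\nu}-\inf_{\nu'}V^{\mu,\nu'},\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{gap}(\mu_t,\nu_t).$$
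The deviating strategies also see the coins. When $\mathcal S_2$ is empty, this is the usual MDP regret.

**Features and Probability Transition Model.**

**Assumption 2.** Features $\phi(x)\in\mathbb R^K$ with $\|\phi(x)\|_2\le1$ are known. For every $V:\mathcal S\to[-1,1]$ we have $PV=\phi^\top w_V$ for some $w_V$ with $\|w_V\|_2\le L$, where $L\ge1$.

The discounted model of [1] is the case with kernel $\gamma P$, reward $(1-\gamma)r$ and $H=1/(1-\gamma)$. Its constant $L$ is multiplied by at most $\sqrt K$. The $H$-step model with $d$ features and a different kernel at each step is the case $K=dH$, with rewards divided by $H$.

**Notations.** A *plan* $\pi$ is a history-dependent, possibly randomized rule that chooses the actions of both players. Put
$$\pi[f]=\mathbb E_\pi\sum_{h\ge1}f(x_h),\qquad \pi_N[f]=\mathbb E_\pi\sum_{h\le N}f(x_h),\qquad \|f\|=\sup_{\pi,h}\mathbb E_\pi|f(x_h)| .$$
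Let $\mathcal F_h$ contain the states, actions and coins up to and including the choice of $a_h$. For bounded $D$, the *price* of $\pi$ is
$$\Gamma_D(\pi)=\sup_\tau\mathbb E_\pi\sum_{h<\tau}D(x_h)+\sup_\tau\mathbb E_\pi\sum_{h<\tau}\big(-D(x_h)\big),$$
where $\tau$ ranges over $(\mathcal F_h)$-stopping times. Write $\Gamma^*=\Gamma_{D^*}$. We also set
$$\iota=\log\frac{2KHLT}{\delta},\quad k_A=\min\{K,\log A\},\quad \ell=\iota+k_A,\quad N=\lceil2H\rceil\lceil2\log_2T\rceil,\quad \kappa=\frac1{120}.$$

The letters $C,c$ denote absolute constants. The symbol $\mathsf p$ denotes a quantity of the form $C(KH\iota)^C$ and may change between occurrences. In an algorithm it is a fixed, sufficiently large polynomial. All propositions and lemmas assume $T\ge\mathsf p$, for a polynomial chosen last, and hold on one event of probability at least $1-\delta$.

## 4 A Basic Self-Play Algorithm

### 4.1 Designs and Regression

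A *design* is a list of triples $(\pi_j,\omega_j,t_j)$ together with a matrix $\Lambda$. Write $\sigma(x)=\|\phi(x)\|_{\Lambda^{-1}}$ and $\lambda=(LT)^{-2}$.

> **Algorithm 1 (Grow).** The inputs are a cap $B\ge1$ and a rule. Given the current design, the rule returns candidate plans and a weight function $0\le\omega\le N$ with $\omega\sigma^2\le B$.
> 1. Start with the empty list and $\Lambda=\lambda I$.
> 2. Call the rule. For each candidate $\pi$, estimate $\pi_N[\omega\phi\phi^\top]$ by its empirical mean $\hat M$ over $\mathsf pB$ episodes. Put $t=\operatorname{tr}(\Lambda^{-1}\hat M)$.
> 3. If every candidate has $t<1$, stop. Otherwise append $(\pi,\omega,t)$ for one candidate with $t\ge1$, add $\hat M/t$ to $\Lambda$, and return to step 2.

To *regress $V$ with budget $n$*, play each $\pi_j$ for $n_j=\lceil n/t_j\rceil$ fresh episodes. Give each of the first $N$ transitions $(x,s')$ of such an episode the weight $\omega_j(x)/(t_jn_j)$. Return the minimizer $\hat w$ of $\lambda\|w\|_2^2$ plus the weighted sum of $(\phi(x)^\top w-V(s'))^2$.

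### 4.2 An Expectation Oracle

Running Grow with weights close to $1/\sigma$ gives the following tool.

**Proposition 1.** *Let $1\le m\le T^{7/9}$. After $\mathsf pm$ episodes we obtain a known function $0\le u\le2$ with $\|u\|\le\mathsf p/\sqrt m$, and an oracle. Given at most $T^3$ functions $V_i:\mathcal S\to[-1,1]$, the oracle plays $\mathsf pm$ fresh episodes and returns functions $\hat PV_i$ with values in $[-1,1]$. They satisfy $|\hat PV_i-PV_i|\le u$ everywhere, and*
$$\Big\|\max_i|\hat PV_i-PV_i|\Big\|\le\mathsf p\left(\sqrt{\frac{\max_i\|V_i\|}{m}}+\frac1m\right).\tag{1}$$

Functions bounded by $\mathsf p$ are handled by rescaling. With $m=T^{7/9}$, a function of norm $T^{-1/3}$ is averaged with error $\mathsf pT^{-5/9}$. This is negligible next to the accuracy $T^{-1/2}$ that we seek.

### 4.3 Refining a Reference Value

> **Algorithm 2 (Refine).** The inputs are a reference $W:\mathcal S\to[0,1]$, a function $D$, an accuracy $\epsilon$, and the oracle with $m=T^{7/9}$.
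> 1. Put $v=\min\{1,\hat P(W^2)-(\hat PW)^2+3u\}+1/N$.
> 2. Run Grow with $B=1/(\kappa\epsilon)$ and $\omega=\min\{1/v,B/\sigma^2\}$. The only candidate is the approximate maximizer of $\pi_N[\epsilon\omega\sigma^2]-\Gamma_D(\pi)$ constructed in Appendix A.4.
> 3. Regress $W$ on this design with budget $n=C_0\ell/\epsilon^2$, for a large constant $C_0$. Let $f$ be $\phi^\top\hat w$ clipped to $[0,1]$.
> 4. Put $V_0=W$. For $k=0,\dots,N$, put $Q_{k+1}=r+f+\hat P(V_k-W)$ and $V_{k+1}=V_{Q_{k+1}}$. Return $Q=Q_{N+1}$.

We call the episodes of step 3 *main* and all others *auxiliary*.

**Proposition 2.** *Let $T^{-1/2}\le\epsilon\le\zeta\le\mathsf pT^{-1/3}$ and $\|W-V^*\|\le\zeta$. Suppose that $|D|\le\mathsf p$, that $D$ vanishes on some action at every state, and that $\Gamma_D(\pi)\le\zeta$ for all $\pi$. Then $|Q|\le2N+2$ and $\|V_Q-W\|\le\mathsf pT^{-1/3}$, and every plan satisfies*
$$\pi[|e_Q|]\le\kappa\Big(\Gamma_D(\pi)+10\epsilon+2\epsilon\,\pi[(W-PW)_+]\Big).\tag{2}$$
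*The design has $O(K\iota)$ plans, each with $\Gamma_D(\pi_j)\le3\epsilon t_j$. There are at most $\mathsf pT^{7/9}$ auxiliary episodes.*

### 4.4 Sample Complexity Analysis

The basic algorithm sets $T=\lceil\epsilon^{-2}\rceil$ and builds the oracle. It computes $W$ by $N$ steps of value iteration with $\hat P$, clipping values to $[0,1]$. It then calls Refine once with $D=0$ and outputs the greedy strategies.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the basic algorithm returns deterministic stationary strategies with gap at most $\epsilon$ after*
$$O\!\left(\frac{K\iota(\iota+k_A)}{\epsilon^2}\right)+\operatorname{poly}(K,H,\iota)$$
*episodes. The same holds for simultaneous-move games with $A$ joint actions, with mixed stationary strategies.*

The proof is in Appendix A. For a discounted game with rewards in $[0,1]$, replace $\epsilon$ by $(1-\gamma)\epsilon$. Episodes have mean length $1/(1-\gamma)$, which gives the first row of the table. The guarantee is for the initial distribution $\rho$, since unreachable states cannot be learned without a simulator.

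## 5 Self-Play with Optimal Regret

### 5.1 Pruning Actions from Two Sides

Auxiliary episodes have to be cheap, so we first discard clearly bad actions. Keep bounds $\underline Q,\overline Q$, initially $0$ and $1$, with values $\underline V,\overline V$. An action is *active* if $[\underline Q(s,a),\overline Q(s,a)]$ meets $[\underline V(s),\overline V(s)]$.

A *pruning round* with parameter $m$ builds the oracle for the game restricted to the currently active actions. It then repeats the following update $N$ times:
$$\underline Q\leftarrow\max\{\underline Q,\ r+\hat P\underline V-u\},\qquad \overline Q\leftarrow\min\{\overline Q,\ r+\hat P\overline V+u\}.$$
All strategies are *guarded*. If the opponent takes an inactive action, player 1 turns greedy for $\underline Q$, or player 2 turns greedy for $\overline Q$, for the rest of the episode.

**Proposition 3.** *After a round, the restricted game has the same $V^*$ as the original. In it, $\|\overline Q-\underline Q\|$ and $\|D^*\|$ are at most $\mathsf p/\sqrt m$. The gap of a guarded pair in the original game is at most its gap in the restricted game, and the latter is always at most $\mathsf p/\sqrt m$.*

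### 5.2 The Price of a Plan

Consider a corridor of $H$ states owned alternately by the two players, each with an exit, where all true values are equal. Suppose each exit is misestimated by $\epsilon$ in its owner's favor. Walking the corridor then has estimated mistakes of total size about $2H\epsilon$. However, the mistakes alternate in sign, so the price of this plan is only $O(\epsilon)$.

Call a bounded $Q$ *$\epsilon$-accurate* if
$$\pi[|e_Q|]\le\tfrac18\big(\epsilon+\Gamma^*(\pi)\big)\quad\text{for every plan }\pi .$$
The *trigger pair* of $(\pi,Q)$ is the strategy pair in which each player follows $\pi$ until the opponent departs from it, and is greedy for $Q$ afterwards.

**Proposition 4.** *Let $Q$ be $\epsilon$-accurate and $D=D_Q$. Then every plan $\pi$ satisfies $|\Gamma_D(\pi)-\Gamma^*(\pi)|\le\frac12(\epsilon+\Gamma^*(\pi))$. The trigger pair of $(\pi,Q)$ has gap at most $\frac32\Gamma_D(\pi)+\frac12\epsilon$.*

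### 5.3 Putting Together

> **Algorithm 3.** Stop as soon as $T$ episodes have been played.
> 1. Run pruning rounds with $m=T^{4/9}$ and $m=T^{2/3}$. From now on work in the restricted game. Build its oracle with $m=T^{7/9}$.
> 2. Put $W=\underline V$, $Q=\underline Q$, $\epsilon=\epsilon_0=\mathsf pT^{-1/3}$ and $\epsilon_*=\sqrt{K\iota\ell/T}$.
> 3. While $\epsilon\ge2\epsilon_*$, halve $\epsilon$ and replace $Q$ by Refine$(W,D_Q,\epsilon)$. Play the main episodes as trigger pairs with the old $Q$.
> 4. Play greedily for $Q$ in the remaining episodes.

Every function is stored through polynomially many vectors and matrices and is evaluated only at observed states. The computation per step is polynomial in $K,H,A,T,\iota$ and does not depend on $|\mathcal S|$.

## 6 Regret of Algorithm 3

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 satisfies*
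$$\mathrm{Regret}(T)\le C\sqrt{KT\,\iota\,\big(\iota+\min\{K,\log A\}\big)}+\operatorname{poly}(K,H,\iota).$$

*Proof Sketch.* Pruning makes the auxiliary episodes cost $\mathsf pT^{4/9}$ in total. Propositions 2 and 4 show that each phase turns a $2\epsilon$-accurate $Q$ into an $\epsilon$-accurate one. Plan $j$ has gap $O(\epsilon t_j)$ and is played about $n/t_j$ times. A phase therefore costs $O(K\iota\ell/\epsilon)$, and the last phase dominates. Appendix B gives the full proof.

**Remark 1.** In the $H$-step model with $d$ features per step, $k_A$ may be replaced by $\min\{d,\log A\}$ in Theorems 1 and 2 (see Appendix A.5). Undoing the reward scaling gives the last two rows of the table.

The next theorem shows that the leading terms of Theorems 1 and 2 are optimal up to factors of $\iota$. It combines the hypercube instances of [7, 22] with independent blocks as in [17].

**Theorem 3.** *Let $K\ge3$, $A\ge2$ and $\gamma\in[1/2,1)$. Consider discounted MDPs, normalized as in Section 3, with $L=2\sqrt K$.*

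1. *For $T\ge K^2$, every algorithm has expected regret at least $c\sqrt{KTk_A}$ on some instance.*
2. *For $\epsilon\le1/800$, finding an $\epsilon$-optimal stationary strategy with probability $3/4$ requires a budget of $cKk_A/((1-\gamma)\epsilon^2)$ transitions, even with a simulator.*

## 7 Conclusion

To leading order and up to logarithms, learning a feature-based 2-TBSG by self-play costs as much as learning a linear bandit with the same numbers of features and actions. A simulator, anchor states and well-conditioned features are all unnecessary. Our additive polynomial has large degree, and we have not optimized it. We also leave open the corresponding regret bounds for Markov strategies, for simultaneous moves, and against an uncontrolled opponent.

## A Proof of Theorem 1

### A.1 Basic Facts

Every concentration claim below concerns fresh independent episodes. Conditionally on the past, it fails with probability at most $\delta T^{-10}$. Since $T\ge\mathsf p$, fewer than $T^{10}$ claims are made.

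Let $\mathcal PV=\max_aPV(\cdot,a)$.

**(F1)** Changing a plan at one step shows that $\|\max_a|f|\|=\|f\|$ and $\|\mathcal P|V|\|\le\|V\|$. Also $|V_Q-V_{Q'}|\le\max_a|Q-Q'|$.

**(F2)** By Markov's inequality, play survives $\lceil2H\rceil$ transitions with probability at most $1/2$. Hence $\mathcal P^N1\le T^{-2}$ and
$$\pi[|f|]\le\pi_N[|f|]+HT^{-2}\sup|f|,\qquad \pi_N[|f|]\le N\|f\|,\qquad \|f\|\le\sup_\pi\pi[|f|].$$

**(F3)** Telescoping gives $\pi[r]=\mathbb EV_Q(s_1)+\pi[D_Q]-\pi[e_Q]$, from any initial distribution.

**(F4)** Let $\pi'$ follow $\pi$ before a stopping time $\tau$. Splitting $D$ into its positive and negative parts gives
$$\Gamma_D(\pi')\le\Gamma_D(\pi)+\mathbb E_{\pi'}\sum_{h\ge\tau}|D(x_h)|,\qquad \Gamma_D(\pi)\le\pi[|D|].$$
Also $\|D\|\le\sup_\pi\Gamma_D(\pi)$. To see this, fix $h$ and in each supremum stop at $h$ or $h+1$, whichever is better given $D(x_h)$. The two sums add up to $|D(x_h)|$.

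**(F5)** There is a measure $\varrho$ of mass at most $2K+1$ with $\|V\|\le\int|V|\,d\varrho$ for all $V$. Choose pairs $x^i$ whose features form a basis of the feature span, with volume at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. So $\varrho=\rho+2\sum_iP(\cdot|x^i)$ dominates $\rho$ and every $P(\cdot|x)$.

**(F6)** Suppose $y_{k+1}\le y_k+z+\mathsf p(\sqrt{y_k/m}+1/m)$ for $k\le N$, with one fixed $\mathsf p$. Then $y_k\le\mathsf p(y_0+z+1/m)$. Indeed, the last term of the hypothesis is at most $y_k/N+\mathsf p/m$.

### A.2 Analysis of Designs

For a design, put $\Sigma=\lambda I+\sum_j(\pi_j)_N[\omega_j\phi\phi^\top]/t_j$.

**Lemma 1.** *Grow appends at most $J=CK\iota$ plans. Every tested candidate has $\pi_N[\omega\sigma^2]\le2\max\{1,t\}$. At all times $\Lambda/2\preceq\Sigma\preceq2\Lambda$.*

*Proof.* Each addition to $\Lambda$ is positive semidefinite and has trace $1$ relative to $\Lambda$. It therefore at least doubles the determinant. Its norm is at most $N^2$. After $j$ additions we have $2^j\le(1+jN^2/\lambda)^K$, which gives the bound $J$.

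Let $\bar t=\pi_N[\omega\sigma^2]$. For one episode, the matrix $\Lambda^{-1/2}(\sum_{h\le N}\omega\phi\phi^\top)\Lambda^{-1/2}$ is positive semidefinite. Its trace is at most $NB$ and has mean $\bar t$. So its entries are bounded by $NB$ and have variance at most $NB\bar t$. By Bernstein's inequality, $\mathsf pB$ episodes estimate its mean within $\max\{1,\bar t\}/(8J)$, both in trace and in operator norm.

This gives the second claim. It also shows that each appended term differs from its population version by at most $\Lambda/(4J)$ in the semidefinite order. Summing gives the third claim. ∎

In a regression, let $\hat\Sigma$ be the regularized weighted Gram matrix. Let $\xi$ be the weighted sum of $\phi(x)(V(s')-PV(x))$. Then
$$\hat w-w_V=\hat\Sigma^{-1}(\xi-\lambda w_V),\qquad \|\lambda w_V\|_{\Sigma^{-1}}\le1/T.\tag{3}$$

Since $\Lambda$ only grows, upper bounds on $\omega_j\sigma$ and $\omega_j\sigma^2$ persist. One episode therefore contributes trace at most $2NB/n$ to $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$, whose mean is $I$. For $n\ge B$, entrywise Bernstein bounds give
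$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\le\mathsf p\sqrt{B/n}.\tag{4}$$
Within an episode the terms of $\xi$ are martingale differences, so their variances add.

### A.3 Proof of Proposition 1

Run Grow with $B=m$ and $\omega=\min\{1,1/\sigma,m/\sigma^2\}$.

**Regression error.** Regress any $|V|\le1$ on the current design with budget $n\ge\mathsf pm$. Let $y=\max_{j,\,h\le N}\mathbb E_{\pi_j}|V(s_{h+1})|$, with $y=0$ for the empty design. Since $\omega_j\sigma\le1$, each coordinate of $\Lambda^{-1/2}\xi$ is a sum of independent centered episode terms bounded by $2N/n$. Their total variance is at most $JNy/n$. Bernstein's inequality, (3) and (4) give
$$\|\hat w-w_V\|_\Lambda\le\mathsf p\big(\sqrt{y/n}+1/n\big)+C/T.\tag{5}$$

**Candidates.** Put $b=\min\{\sigma/m,1\}$ and $U_0=0$. For $k<N$, regress $U_k$ with budget $n=\mathsf pm$ and clip the fitted function to $[0,1]$ to get $f_k$. Put
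$$R_{k+1}=\min\{1,b+f_k\},\qquad U_{k+1}=\max_aR_{k+1}.$$
The *$k$-step search* maximizes $R_k,\dots,R_1$ at successive steps. For $h,k\le N$, a candidate follows some $\pi_j$ for $h$ steps, runs the $k$-step search, and then plays arbitrarily. We include the candidates with $h=0$.

**The last round.** When Grow stops, all candidates have $t<1$. Since $mb\le\omega\sigma^2+1$, Lemma 1 and (F2) give $\pi[b]\le(N+3)/m$ for each of them.

We claim that $|f_k-PU_k|\le\sigma/(2m)$ for all $k<N$. Suppose this holds for all $i<k$. Treating the cases $b<1$ and $b=1$ separately, we get
$$\min\{1,b/2+PU_i\}\le R_{i+1}\le3b/2+PU_i\qquad(i<k).\tag{6}$$
By the upper bound, the $k$-step search from $s$ collects at least $\frac23U_k(s)$ of $b$ in expectation. The bound on the candidates then gives $y\le2(N+3)/m$ for the target $U_k$. For a large enough budget $n=\mathsf pm$, the right side of (5) is at most $1/(2m)$. This proves the claim.

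The same argument gives $\mathbb EU_N(s_1)\le2(N+3)/m$. By the lower bound in (6), every plan satisfies
$$\mathbb EU_N(s_1)\ge\mathbb E_\pi\min\Big\{1,\frac12\sum_{h\le N}b(x_h)\Big\}\ge\frac{\pi_N[b]}{2N}.$$
Hence $\|b\|\le\mathsf p/m$.

**The oracle.** Regress all the $V_i$ on one fresh sample from the final design, and clip to $[-1,1]$. By (5), every error is at most $\min\{2,\eta\sigma\}$, where
$$\eta=\mathsf p\Big(\sqrt{\max_i\|V_i\|/m}+1/m\Big).$$
Since $\eta m\ge1$, we have $\min\{2,\eta\sigma\}\le2\eta mb$. This proves (1). Taking $u=\min\{2,\mathsf p\sigma/\sqrt m\}$ proves the remaining claims. The pointwise bound follows from (5) alone, so it also holds at actions that the plans were not allowed to use. ∎

### A.4 Planning against the Price

**Lemma 2.** *Let $0\le b\le\mathsf p$ and $|D|\le\mathsf p$, and let $D$ vanish on some action at every state. With $N$ oracle calls we can compute a plan $\hat\pi$ such that*
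$$\hat\pi_N[b]-\Gamma_D(\hat\pi)\ge\sup_\pi\big(\pi_N[b]-\Gamma_D(\pi)\big)-\mathsf p\left(\sqrt{\frac{\|b\|+\|D\|}{m}}+\frac1m\right).$$

*Proof.* For any plan, define the following variables, all zero at step $N+1$:
$$G^\pi_h=b(x_h)+\mathbb E[G^\pi_{h+1}|\mathcal F_h],$$
$$X^\pi_h=\big(D(x_h)+\mathbb E[X^\pi_{h+1}|\mathcal F_h]\big)_+,\qquad Y^\pi_h=\big(-D(x_h)+\mathbb E[Y^\pi_{h+1}|\mathcal F_h]\big)_+ .$$
The last two are the optimal stopping recursions. Thus $\mathbb EG_1^\pi=\pi_N[b]$ and $\mathbb E(X_1^\pi+Y_1^\pi)\le\Gamma_D(\pi)$. Equality holds if $\pi$ uses only actions with $D=0$ after step $N$.

**Construction.** A *mode* is a point $\alpha\in\{0,1/T,\dots,1\}^2$. We define functions $G_h^\alpha,X_h^\alpha,Y_h^\alpha$ of the state backward in $h$, starting from zero at $N+1$. At each step we apply the oracle to all functions of step $h+1$. For an action $a$ at $s$ and a distribution $p$ of the next mode $\alpha'$, put
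$$G=b+\mathbb E_p\hat PG_{h+1}^{\alpha'},\qquad X=\big(D+\mathbb E_p\hat PX_{h+1}^{\alpha'}\big)_+,\qquad Y=\big(-D+\mathbb E_p\hat PY_{h+1}^{\alpha'}\big)_+ ,$$
all evaluated at $(s,a)$. Choose $(a,p)$ to maximize $G-\alpha_1X-\alpha_2Y$. This takes one linear program per action. Let $(G_h^\alpha,X_h^\alpha,Y_h^\alpha)(s)$ be the resulting triple and $U_h^\alpha(s)$ the maximum. Because the oracle clips, the triples are bounded by $N\sup(b+|D|)$.

The plan $\hat\pi$ starts in mode $(1,1)$. At each step it plays the chosen $a$ and then draws the next mode from the chosen $p$. After step $N$ it plays actions with $D=0$.

**Oracle errors.** Let $\eta_h(x)$ be the largest oracle error at $x$ in step $h$. Apply (F1), (1) and (F6) to the norm of $\max_\alpha\max\{|G_h^\alpha|,X_h^\alpha,Y_h^\alpha\}$. This gives
$$\|\eta_h\|\le\eta:=\mathsf p\big(\sqrt{(\|b\|+\|D\|)/m}+1/m\big).$$
The positive part is $1$-Lipschitz. So each of $G_1^{\hat\pi},X_1^{\hat\pi},Y_1^{\hat\pi}$ differs from its computed version by at most $N\eta$ in mean. Therefore
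$$\hat\pi_N[b]-\Gamma_D(\hat\pi)\ge\mathbb EU_1^{(1,1)}(s_1)-3N\eta.\tag{7}$$

**Comparison with any plan.** We claim that for every $\pi$ and every mode $\alpha$,
$$U_h^\alpha(s_h)\ge G_h^\pi-\alpha_1X_h^\pi-\alpha_2Y_h^\pi-\mathbb E\Big[\sum_{i=h}^N\big(3\eta_i(x_i)+\mathsf p/T\big)\Big|\mathcal F_h\Big].\tag{8}$$
We argue by backward induction. Restrict the maximum to $a=a_h$, and write $-\alpha_iz_+=\min_{0\le\theta_i\le\alpha_i}(-\theta_iz)$. The objective becomes bilinear in $p$ and $\theta$, so the minimax theorem lets us exchange the maximum and the minimum.

Take the minimizing $\theta$, and let $p$ be concentrated on the mode $\alpha'\le\alpha$ obtained by rounding $\theta$ down. With everything evaluated at $x_h$, we get
$$U_h^\alpha\ge b-(\alpha_1'-\alpha_2')D+PU_{h+1}^{\alpha'}-3\eta_h-\mathsf p/T .$$
The mode $\alpha'$ is $\mathcal F_h$-measurable, so we may insert (8) for step $h+1$. Now use
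$$\alpha_1'\big(D+\mathbb E[X_{h+1}^\pi|\mathcal F_h]\big)\le\alpha_1X_h^\pi$$
and the corresponding inequality for $Y$. This proves (8). Combining (7) with (8) at $h=1$ proves the lemma. ∎

### A.5 Proof of Proposition 2

**Variance weights.** Let $\mathrm{Var}=P(W^2)-(PW)^2$. The pointwise oracle bound gives
$$\mathrm{Var}+1/N\le v\le\mathrm{Var}+6u+1/N .$$
In particular $\omega\le N$ and $\omega\,\mathrm{Var}\le1$. Telescoping gives
$$\pi[\mathrm{Var}]\le\pi[W^2-(PW)^2]\le2\pi[(W-PW)_+].\tag{9}$$
Since $H/N\le1/2$ and $6\pi[u]\le1/2$, we get $\pi[v]\le1+2\pi[(W-PW)_+]$.

**The design.** In each round of Grow, put
$$b=\epsilon\omega\sigma^2=\min\{\epsilon\sigma^2/v,\,1/\kappa\},\qquad O=\sup_\pi\big(\pi_N[b]-\Gamma_D(\pi)\big).$$
A plan that uses only actions with $D=0$ shows $O\ge0$. By (F2) and (F4), $\|b\|\le O+2\zeta$ and $\|D\|\le\zeta$. The error in Lemma 2 is therefore at most $O/2+\mathsf pT^{-5/9}\le O/2+\epsilon$. Hence
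$$\hat\pi_N[b]-\Gamma_D(\hat\pi)\ge O/2-\epsilon .$$
Lemma 1 gives $\hat\pi_N[b]\le2\epsilon\max\{1,t\}$. So every appended plan has $\Gamma_D(\hat\pi)\le3\epsilon t$. In the last round $O\le6\epsilon$, and the final $b$ satisfies
$$\pi[b]\le\Gamma_D(\pi)+7\epsilon\quad\text{for all }\pi.\tag{10}$$

**The main regression.** Fix a unit vector $z$. Since $\omega_j\mathrm{Var}\le1$ and $t_jn_j\ge n$, the variance of $z^\top\Sigma^{-1/2}\xi$ is at most
$$\frac1n\sum_j\frac1{t_j}(\pi_j)_N\big[\omega_j(z^\top\Sigma^{-1/2}\phi)^2\big]\le\frac1n .$$
Each episode contributes at most $N\sqrt{2NB}/n$ in absolute value. Also $B/n\le\epsilon\le\mathsf pT^{-1/3}$ and $\ell\le\mathsf p$. So the variance term dominates in Bernstein's inequality, and
$$|z^\top\Sigma^{-1/2}\xi|\le C\sqrt{\ell/n}\tag{11}$$
except with probability $e^{-20\ell}$.

Applying (11) to a basis gives $\|\xi\|_{\Sigma^{-1}}\le\mathsf p/\sqrt n$. By (3) and (4), at every pair,
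$$|\phi^\top(\hat w-w_W)-\phi^\top\Sigma^{-1}\xi|\le\sigma\big(\mathsf p\sqrt B/n+C/T\big)\le\sigma/\sqrt n .$$

Call a state *bad* if one of its actions has $|\phi^\top\Sigma^{-1}\xi|>3C\sigma\sqrt{\ell/n}$. There are two cases.

- If $\log A\ge K$, apply (11) to a $\frac12$-net of the sphere with at most $5^K$ points. Then no state is bad. In the setting of Remark 1, the vectors $\Sigma^{-1/2}\phi$ lie in $H$ subspaces of dimension $d$, so $H5^d$ points suffice.
- Otherwise each state is bad with probability at most $Ae^{-20\ell}\le e^{-20\iota}$. By (F5) and Markov's inequality, $\|\mathbf 1_{\rm bad}\|\le T^{-2}$.

Put $g=f-PW$. For large $C_0$, at every state that is not bad,
$$|g|\le\min\{1,\kappa\epsilon\sigma\}\le\kappa(\epsilon v+b),$$
where we used $\sigma\le v+\sigma^2/v$. Together with (10), this gives
$$\pi[|g|]\le\kappa\big(\epsilon\pi[v]+\Gamma_D(\pi)+8\epsilon\big).\tag{12}$$
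In particular $\|g\|\le\mathsf pT^{-1/3}$.

**Value iteration.** Clipping gives $|V_k-W|\le2k$, so $|Q|\le2N+2$. Write $Q_{k+1}=r+g+PV_k+\eta_k$, where $\eta_k$ is the oracle error. Then
$$\|V_{k+1}-V^*\|\le\|V_k-V^*\|+\|g\|+\|\eta_k\| .$$
Apply (1) and (F6) with $y_k=\|V_k-V^*\|+\zeta$. We obtain $\|V_k-W\|\le\mathsf pT^{-1/3}$ and $\|\eta_k\|\le\mathsf pT^{-5/9}$.

Next, $|V_{k+1}-V_k|\le\mathcal P|V_k-V_{k-1}|+\max_a|\eta_k-\eta_{k-1}|$. Unrolling this $N$ times and using (F2) gives $\|V_{N+1}-V_N\|\le\mathsf pT^{-5/9}$. Since
$$e_Q=g+\eta_N+P(V_N-V_{N+1}),$$
we have $\pi[|e_Q-g|]\le\mathsf pT^{-5/9}\le\kappa\epsilon$. With (12) and the bound on $\pi[v]$, this proves (2).

There are $O(JN)$ oracle calls, and at most $J+1$ tests of $\mathsf p/\epsilon$ episodes each. This bounds the number of auxiliary episodes. ∎

### A.6 Completing the Proof

If $\epsilon^{-2}$ is below the threshold $\mathsf p$, decrease $\epsilon$ until it is not. This costs only the additive polynomial.

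By (F1) and (F2), the reference satisfies $\|W-V^*\|\le N\|u\|+T^{-2}\le\mathsf pT^{-1/3}$. So Proposition 2 applies with $D=0$. It shows that $\pi[|e_Q|]$, $\pi[|V_Q-W|]$ and $\pi[P|V_Q-W|]$ are all at most $\mathsf pT^{-1/3}\le1/3$.

Suppose player 1 is greedy and player 2 is arbitrary. Then $D_Q\ge0$ along the play, so $V_Q-PV_Q\le r+|e_Q|$. Hence $\pi[(W-PW)_+]\le2$.

Suppose instead that player 2 is greedy. Then $D_Q\le0$, so $PV_Q-V_Q\le|e_Q|$. Hence
$$\pi[(W-PW)_+]=\mathbb EW(s_1)+\pi[(PW-W)_+]\le2 .$$

In both cases (2) gives $\pi[|e_Q|]\le14\kappa\epsilon$. By (F3), player 1 secures at least $\mathbb EV_Q(s_1)-14\kappa\epsilon$, and player 2 concedes at most $\mathbb EV_Q(s_1)+14\kappa\epsilon$. The gap is at most $\epsilon$. The number of episodes is at most $J(n+1)+\mathsf pT^{7/9}=O(K\iota\ell/\epsilon^2)$.

For simultaneous moves, let $a$ be the joint action, let $V_Q$ be the matrix game value, and let greedy mean an optimal mixed action. The only property of $V_Q$ used before this subsection is the Lipschitz bound in (F1), which still holds. Best responses can be taken stationary, and the sign conditions on $D_Q$ then hold after averaging over the joint action. By Jensen's inequality, (9) and hence (2) remain true with $PW$ replaced by that average. The argument above therefore applies. ∎

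## B Proof of Theorem 2

### B.1 Proof of Proposition 3

The updates are monotone and the pointwise oracle bound holds. So they preserve
$$\underline Q\le r+P\underline V,\qquad \overline Q\ge\min\{1,r+P\overline V\}.$$
Let $Q'\le1$ be the action value of the best response to player 2's greedy strategy for $\overline Q$, in the original game. The function $Z=\max_a(Q'-\overline Q)_+$ satisfies $Z\le\mathcal PZ$, so $Z=0$. Thus this strategy concedes at most $\overline Q$. In the same way, player 1's greedy strategy for $\underline Q$ secures at least $\underline Q$. In particular $\underline Q\le Q^*\le\overline Q$.

If $\underline Q\le Q\le\overline Q$, every greedy action for $Q$ is active, because $V_Q(s)$ lies in both intervals. This covers $Q^*$ and all later bounds. So restriction changes neither $V^*$ nor $\underline V$ nor $\overline V$.

After each update, $\overline Q-\underline Q\le4u+P(\overline V-\underline V)$, with the previous values on the right. By (F1) and (F2), after $N$ updates
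$$\|\overline Q-\underline Q\|\le4N\|u\|+T^{-2}\le\mathsf p/\sqrt m .$$
An action that is still active has $|D^*|\le(\overline Q-\underline Q)+(\overline V-\underline V)$. Removing actions can only decrease norms. Hence $\|D^*\|\le\mathsf p/\sqrt m$ in the new restricted game. By (F3) with $Q^*$, every gap in that game is at most $2\sup_\pi\pi[|D^*|]\le\mathsf p/\sqrt m$.

Finally, suppose player 2 takes an inactive action $a$ at $s$. The guard secures $\underline Q(s,a)>\overline V(s)\ge V^*(s)$ from there. Player 2 could have conceded at most $V^*(s)$ by switching to an equilibrium strategy, which is active. So inactive actions never help a deviator. The case of player 1 is symmetric. ∎

### B.2 Proof of Proposition 4

Write $e=e_Q$ and $\Delta=V_Q-V^*$. Let $\pi_s$ denote a plan started at $s$. Applying (F3) to $Q$ and to $Q^*$ gives
$$\Delta(s)=\pi_s[e+D^*-D].$$

Let $\pi^+$ be greedy for $Q$ on $\mathcal S_1$ and for $Q^*$ on $\mathcal S_2$. Along it, $D\ge0$ and $D^*\le0$. Define $\pi^-$ with the roles exchanged, so that the signs are reversed. Then
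$$\pm\Delta(s)\le\pi^\pm_s\big[|e|-|D^*|\big].$$

**Stability.** Given $\pi$ and a stopping time $\tau$, let $\pi'$ follow $\pi$ before $\tau$. From then on it follows $\pi^+$ or $\pi^-$, according to the sign of $\Delta(s_\tau)$. Put $Z=\mathbb E_{\pi'}\sum_{h\ge\tau}|D^*(x_h)|$. By accuracy and (F4),
$$\mathbb E_\pi\sum_{h<\tau}|e(x_h)|+\mathbb E_\pi|\Delta(s_\tau)|\le\pi'[|e|]-Z\le\tfrac18\big(\epsilon+\Gamma^*(\pi)\big).\tag{13}$$
Since $D-D^*=e+P\Delta-\Delta$, telescoping gives
$$\mathbb E_\pi\sum_{h<\tau}(D-D^*)(x_h)=\mathbb E_\pi\sum_{h<\tau}e(x_h)+\mathbb E_\pi\Delta(s_\tau)-\mathbb E\Delta(s_1).$$
Apply (13) to $\tau$ and to the constant time $1$. The right side is then at most $\frac14(\epsilon+\Gamma^*(\pi))$ in absolute value. Each of the two suprema in the price changes by at most this amount, which proves the first claim.

The first claim implies $\epsilon+\Gamma^*\le2(\epsilon+\Gamma_D)$. Hence
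$$\pi[|e|]\le\tfrac14\big(\epsilon+\Gamma_D(\pi)\big)\quad\text{for all }\pi.\tag{14}$$

**The gap.** Let player 2 deviate from the trigger pair. We may assume that the deviation is a function of the public history. Let $\tau$ be the first departure from $\pi$, and let $\pi'$ be the resulting plan.

From $\tau$ on, player 1 is greedy, so $D\ge0$. Put $Z=\mathbb E_{\pi'}\sum_{h\ge\tau}D(x_h)\ge0$. By (F3), (F4) and (14),
$$\pi'[r]\ge\mathbb EV_Q(s_1)+\mathbb E_\pi\sum_{h<\tau}D(x_h)+Z-\tfrac14\big(\epsilon+\Gamma_D(\pi)+Z\big).$$
Let $X$ and $Y$ be the first and second suprema in $\Gamma_D(\pi)$. Then player 1 secures at least $\mathbb EV_Q(s_1)-Y-\frac14(\epsilon+\Gamma_D(\pi))$. Symmetrically, player 2 concedes at most $\mathbb EV_Q(s_1)+X+\frac14(\epsilon+\Gamma_D(\pi))$. Subtracting proves the second claim. ∎

### B.3 Completing the Proof

Every gap is at most $1$. So the theorem is trivial if $T$ is below the threshold $\mathsf p$.

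**Accuracy.** After pruning, Proposition 3 lets us fix $\epsilon_0=\mathsf pT^{-1/3}$ so that three things hold in the restricted game:

- $\underline Q$ is $\epsilon_0$-accurate, since $|e_{\underline Q}|\le|\underline Q-Q^*|+P|\underline V-V^*|$;
- $\|W-V^*\|\le\epsilon_0$;
- $\Gamma^*(\pi)\le\pi[|D^*|]\le\epsilon_0$ for all $\pi$.

Moreover,
$$W-PW=r-D^*+(W-V^*)-P(W-V^*),$$
so $\pi[(W-PW)_+]\le2$ for all $\pi$.

Suppose a phase with parameter $\epsilon$ starts from a $2\epsilon$-accurate $Q$, and put $D=D_Q$. Proposition 4 gives $\Gamma_D\le\frac32\Gamma^*+\epsilon\le2\epsilon_0$. Also $|D|\le4N+4$. Thus Proposition 2 applies with $\zeta=2\epsilon_0$, and with the same polynomials in every phase. Its output $Q'$ satisfies
$$\pi[|e_{Q'}|]\le\kappa\big(\tfrac32\Gamma^*(\pi)+15\epsilon\big)\le\tfrac18\big(\epsilon+\Gamma^*(\pi)\big).$$
So $Q'$ is $\epsilon$-accurate, and the induction continues.

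**Auxiliary episodes.** There are $O(\log T)$ phases. By Proposition 3, the two pruning rounds and all later auxiliary episodes cost at most
$$\mathsf p\big(T^{4/9}+T^{2/3}T^{-2/9}+T^{7/9}T^{-1/3}\big)\le\mathsf pT^{4/9}\le\sqrt T .$$

**Main episodes.** By Propositions 2–4, plan $j$ of a phase is played with gap at most $\min\{1,6\epsilon t_j\}$. It is played at most $n/t_j+1$ times. The phase therefore costs at most $J(6\epsilon n+1)=O(K\iota\ell/\epsilon)$. Summing over the halving values $\epsilon\ge\epsilon_*$ gives $O(K\iota\ell/\epsilon_*)$.

**Remaining episodes.** The final greedy plan has price zero for the final advantage. By Proposition 4, its gap is at most $\epsilon_*$.

The total regret is $O(\sqrt T+K\iota\ell/\epsilon_*+T\epsilon_*)=O(\sqrt{KT\iota\ell})$. ∎

## C Proof of Theorem 3

Put $q=1-\gamma$, $k=\min\{K-2,\lfloor\log_2A\rfloor\}$ and $M=\lfloor(K-2)/k\rfloor$. Then $k\ge k_A/3$ and $Mk\ge K/6$.

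**The instances.** There are $M$ ordinary states with reward $0$, and an absorbing goal with reward $q$. Play starts at a uniform ordinary state. The actions at ordinary states are the vectors $a\in\{\pm1\}^k$, and the unknown parameter is $\theta\in\{\pm1\}^{M\times k}$.

Each step ends the episode with probability $q$. Otherwise, action $a$ at state $i$ leads to the goal with probability $q+\Delta\theta_i^\top a$, and to a uniform ordinary state with the remaining probability. We require $k\Delta\le q/2$. The features
$$\phi(i,a)=\tfrac1{\sqrt2}\big(1,0,e_i\otimes a/\sqrt k\big),\qquad \phi(\text{goal})=(0,1,0)$$
satisfy Assumption 2 with $L=2\sqrt K$.

We use three facts.

- The goal has value $1$. With $p^*=q+k\Delta$, each ordinary state has value $\gamma p^*/(q+\gamma p^*)\le3/5$. So each coordinate with $a_j\ne\theta_{ij}$ adds at least $2\Delta/5$ to $|D^*|$. By (F3), the loss of a plan is $\pi[|D^*|]$.
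- Each step $h\le\lceil1/(5q)\rceil$ is at an ordinary state with probability at least $1/2$. Given that it is, the state is uniform and independent of the past.
- Flipping $\theta_{ij}$ changes one transition from $i$ by KL divergence at most $32\Delta^2/q$. It does not affect other states.

**Part 1.** Take $\Delta=q\sqrt{M/T}/16$, which is allowed because $T\ge K^2$. State $i$ is visited at most $T/(qM)$ times in expectation. By the chain rule and Pinsker's inequality, flipping $\theta_{ij}$ changes the law of the history by at most $1/4$ in total variation.

Fix an episode and a step $h\le\lceil1/(5q)\rceil$. Consider the event that this step is ordinary and that the learner would choose coordinate $j$ wrongly if the state were $i$. Its probabilities under the two values of $\theta_{ij}$ sum to at least $1/2-1/4$.

Averaging over $\theta$ and $i$, the step has at least $k/8$ wrong coordinates in expectation. The average regret is therefore at least
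$$T\cdot\frac1{5q}\cdot\frac k8\cdot\frac{2\Delta}5\ge c\sqrt{KTk_A}.$$

**Part 2.** Take $\Delta=400q\epsilon/k$. Suppose the algorithm uses at most $qM/(256\Delta^2)$ transitions. Averaged over $\theta$ and $(i,j)$, the KL divergence caused by one flip is at most $1/8$. The average total variation is then at most $1/4$.

Let $z$ be the fraction of wrong coordinates in the output strategy, averaged over ordinary states. Then $\mathbb Ez\ge3/8$, so $z\ge1/8$ with probability at least $2/7>1/4$. On that event the loss is at least
$$\frac1{5q}\cdot\frac12\cdot\frac k8\cdot\frac{2\Delta}5=2\epsilon .$$
Hence more than $qM/(256\Delta^2)\ge cKk_A/((1-\gamma)\epsilon^2)$ transitions are required. ∎
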